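\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[T1]{fontenc}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\bone}{\mathbf{1}}
\newcommand{\ep}{\varepsilon}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\supp}{supp}

\begin{document}
\title{Two-sided bounds for the entropic penalty in linear programming}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Weed gave an explicit exponential upper bound on the error caused by adding an entropic penalty to a linear program. His bound and its later refinement apply only once the penalization parameter exceeds a threshold, and on a given program they can be far from the truth. We determine the error from both sides, for every linear program and every value of the parameter: it is comparable to the largest error among an explicit family of one-dimensional programs. The comparison loses a factor polynomial in the dimension, the circuit imbalance of the constraint matrix, and the logarithms of the nonzero entries of one optimal solution. It involves neither the penalization parameter nor any suboptimality gap. We also bound every coordinate of the penalized solution from both sides, with a constant whose leading coefficient is optimal. For the assignment problem with integer costs, we remove the factor of order $n$ between Weed's upper and lower bounds and obtain the exact asymptotics of the worst-case error.
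\end{abstract}

\section{Introduction}
The entropic approach to linear programming, which goes back to Fang~\cite{Fan92}, replaces
\begin{equation}\tag{LP}\label{eq:lp}
\min\ c^\top x\quad\text{subject to}\quad x\in\cP:=\{x\in\RR^d: Ax=b,\ x\ge0\}
\end{equation}
by the strictly convex program
\begin{equation}\tag{Pen}\label{eq:pen}
\min\ c^\top x-\eta^{-1}H(x)\quad\text{subject to}\quad x\in\cP,
\end{equation}
where $H(x):=\sum_i x_i\log(1/x_i)$ and $\eta>0$. Let $x^\eta$ solve~\eqref{eq:pen}, and write
\[
\gap(x):=c^\top x-\min_{y\in\cP}c^\top y,\qquad g(\eta):=\gap(x^\eta).
\]
This method is widely used in optimal transport~\cite{Cut13}, where the cost of solving~\eqref{eq:pen} by matrix scaling grows with $\eta$~\cite{AWR17}. One therefore wants the smallest $\eta$ for which $g(\eta)$ is acceptable. An upper bound on $g$ shows that some value of $\eta$ is enough. To know that it is also needed, one requires a lower bound for the same program, valid in the same range. We supply such a pair of bounds for all $\eta>0$.

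\subsection{Prior work}
Cominetti and San Mart\'in~\cite{CSM94} proved that $x^\eta$ converges exponentially fast. They also expanded the dual trajectory around a distinguished dual optimum, the \emph{centroid}, which describes each coordinate of $x^\eta$ as $\eta\to\infty$. Their constants are not explicit. For the assignment problem, Sharify, Gaubert and Grigori~\cite{SGG11} obtained Dirichlet series expansions valid for sufficiently large $\eta$.

Weed~\cite{Wee18} made the convergence of the objective quantitative. For bounded $\cP$, let $\Delta$ be the least positive value of $\gap$ at a vertex, $R_1:=\max_\cP\|x\|_1$, and $R_H:=\max_\cP H-\min_\cP H$. His main theorem is
\begin{equation}\label{eq:weed}
g(\eta)\le\Delta\exp\Big(1-\frac{\eta\Delta-R_H}{R_1}\Big)\qquad\text{for }\eta\ge\frac{R_1+R_H}{\Delta}.
\end{equation}
He showed that this is tight up to a constant for a family of programs on the simplex, and suggested that a finer analysis should use the ``energy spectrum'' of nearly optimal solutions. For polytopes inside the probability simplex, M\"uller, \c{C}ayc{\i} and Mont\'ufar~\cite{MCM24} replaced the rate $\Delta/R_1$ by the least slope, in total variation, of the objective along an edge leaving the optimum. Their estimate is also one-sided and starts after a threshold, and they report examples in which its exponent is not tight. Upper and lower bounds with the same exponent are known for Markov decision processes penalized by the conditional entropy~\cite{MC24}.

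The closest precedent for our coordinatewise bound is due to Schmitzer~\cite{Sch19}. For transport between sets of at most $n$ points with masses in $q^{-1}\ZZ$, he showed that the dual potentials change by $O(n\log(nq)/\eta)$ as the parameter increases beyond $\eta$, whatever the cost. In that setting this yields an estimate of the form of Theorem~\ref{thm:coord}, with constant $O(n\log(nq))$.

\subsection{Our contribution}
Our main result (Theorem~\ref{thm:main}) is that, for $A\in\RR^{m\times d}$,
\[
\frac{\Gamma(\eta)}{37(1+\chi)^3K}\ \le\ g(\eta)\ \le\ (d-m)\,\Gamma(\eta)\qquad\text{for all }\eta>0.
\]
Here $\Gamma(\eta)$ is the largest error obtained by solving~\eqref{eq:pen} on one of a finite family of lines, $\chi$ depends only on $A$, and $K$ is $\chi$ times a logarithm. Consequently no upper bound on $g$ can improve on ours by more than a factor $37d(1+\chi)^3K$, on any instance and at any $\eta$.

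The proof uses a result about the whole solution (Theorem~\ref{thm:coord}). If $\sigma$ is the vector of reduced costs at the centroid, then
\[
e^{-K-1}e^{-\eta\sigma_i}\le x_i^\eta\le e^{K-1}e^{-\eta\sigma_i}\qquad\text{for all $i$ and all $\eta>0$}.
\]
From it we also derive an explicit form of the expansion in~\cite{CSM94}. For matrices with large $\chi$, we give a tail bound in Weed's own parameters which contains~\eqref{eq:weed}. Section~\ref{sec:lower} shows that the coefficient $\chi$ in $K$ and the factor $d-m$ cannot be reduced.

In Section~\ref{sec:assignment} we treat the $n\times n$ assignment problem with integer costs. Weed placed its worst-case error between $1/(1+e^{\eta/n})$ and $en\,e^{-\eta/n}$. We prove that it is $(1+o(1))e^{-\eta/n}$ as $n$ and $\eta/n$ grow. For arbitrary real costs, we reduce the constant in the coordinatewise bound from $O(n\log n)$ to the optimal order $n$.

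\subsection{Assumptions}
We suppose that $A$ has rank $m$ with $1\le m<d$, that $\cP$ contains a strictly positive point, and that~\eqref{eq:lp} has an optimal solution. Every program considered in~\cite{Wee18} has this form once redundant rows and coordinates vanishing on $\cP$ are deleted. We allow $\cP$ to be unbounded and the optimum to be degenerate or nonunique.

Let $\cR$ be the row space of $A$. Scalar functions act on vectors entrywise. Since $t\log t$ has slope $-\infty$ at zero, $x^\eta$ is strictly positive and
\begin{equation}\label{eq:kkt}
\log x^\eta+\bone+\eta c\in\cR.
\end{equation}
For the same reason, the minimizer over the intersection of $\cP$ with an affine subspace lies in the relative interior of that intersection.

\subsection{Quantities of interest}
\begin{definition}
A \emph{circuit} is a nonzero vector of $\ker A$ with minimal support. The \emph{imbalance} of $A$ is
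\[
\chi:=\max_B\max_{1\le j\le d}\|A_B^{-1}A_j\|_1\ge1,
\]
where $A_j$ is the $j$th column and $B$ ranges over the column bases. We put $\kappa:=1+\chi$.
\end{definition}
This is an $\ell_1$ version of the circuit imbalance measure~\cite{ENV21}. It is at most $m$ for totally unimodular $A$, and equals $2\min\{n_1,n_2\}-1$ for $n_1\times n_2$ transport problems.

\begin{definition}
A \emph{spectrum} of~\eqref{eq:lp} is a nonnegative vector $\sigma\in c+\cR$ such that, for every $t\ge0$, the set $\{i:\sigma_i\le t\}$ is the support of a point of $\cP$.
\end{definition}
Taking $t=0$ shows that $\gap(x)=\sigma^\top x$ on $\cP$. A spectrum exists by Lemma~\ref{lem:spectrum}. Theorem~\ref{thm:coord} identifies it with $\lim_{\eta\to\infty}-\eta^{-1}\log x^\eta$, so it is unique and is the slack vector of the centroid of~\cite{CSM94}.

\begin{definition}
Fix any optimal solution $x^*$ of~\eqref{eq:lp}, and $0<\alpha\le\beta$ such that its nonzero entries lie in $[\alpha,\beta]$. Set
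\[
K:=\chi\max\Big\{\log(2e\beta),\ \log\frac{d\chi}{e\alpha}\Big\}.
\]
\end{definition}
Adding the two logarithms shows that $2K\ge\log(2d)$. If $[\alpha,\beta]$ contains the nonzero entries of all vertices, the same $K$ serves for every cost $c$.

\begin{definition}\label{def:gamma}
Given $\eta>0$, let $S:=\{i:\sigma_i\le1/(\kappa\eta)\}$, and let $\bar x$ maximize $H$ among the points of $\cP$ supported in $S$. For $z$ a circuit or zero, let $x^{[z]}$ minimize the objective of~\eqref{eq:pen} over $\cP\cap(\bar x+\RR z)$. The \emph{one-dimensional error} is
\[
\Gamma(\eta):=\max_z\ \gap(x^{[z]}).
\]
\end{definition}
The point $\bar x$ has support $S$ and takes at most $d+1$ values as $\eta$ varies. Unless the line meets $\cP$ only at $\bar x$, we have $x^{[z]}=\bar x+tz$, where $t$ is the root of the monotone scalar equation
\begin{equation}\label{eq:line}
\sum_{i\in\supp z}z_i\big(\log(\bar x_i+tz_i)+1+\eta c_i\big)=0.
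\end{equation}

\section{Two-sided bounds}\label{sec:upper}
We begin with the coordinates of $x^\eta$, which already give a coarse two-sided estimate of the error.

\begin{theorem}[Coordinatewise rate]\label{thm:coord}
For all $\eta>0$,
\[
\|\log x^\eta+\bone+\eta\sigma\|_\infty\le K.
\]
In particular,
\begin{equation}\label{eq:spectral}
e^{-K-1}\sum_i\sigma_ie^{-\eta\sigma_i}\le g(\eta)\le e^{K-1}\sum_i\sigma_ie^{-\eta\sigma_i}.
\end{equation}
\end{theorem}

We need three lemmas, which are proved in Section~\ref{sec:lemmas}. The first is standard~\cite{Roc69,ENV21}, and the second is a version of the iterated max--min construction of the centroid. The third rests on the boundedness of weighted least-squares projections~\cite{Dik74,Ste89,BT90}. We say that $z$ \emph{conforms} to $h$ if $z_ih_i>0$ whenever $z_i\ne0$.

\begin{lemma}\label{lem:circuits}
If $z$ is a circuit and $z_i\ne0$, then $\|z\|_1\le\kappa|z_i|$ and $\|z\|_\infty\le\chi|z_i|$. Every $h\in\ker A$ is a sum of at most $d-m$ circuits conforming to $h$.
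\end{lemma}

\begin{lemma}\label{lem:spectrum}
A spectrum exists. It can be found from a primal--dual optimal pair by solving at most $d$ linear programs.
\end{lemma}

\begin{lemma}\label{lem:stable}
If $x,y\in\cP$ are strictly positive and $\xi\in\log x+\cR$, then
\[
\|\log x-\xi\|_\infty\le\chi\|\log y-\xi\|_\infty.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:coord}]
By~\eqref{eq:kkt}, Lemma~\ref{lem:stable} applies with $x=x^\eta$ and $\xi=-\bone-\eta\sigma$. It therefore suffices to find $y\in\cP$ with
\begin{equation}\label{eq:witness}
\frac{\alpha}{d\chi}\le y_je^{\eta\sigma_j}\le2\beta\qquad\text{for all }j.
\end{equation}
Let $T:=\supp x^*$, on which $\sigma$ vanishes. For $i\notin T$, choose $p\in\cP$ with support $\{j:\sigma_j\le\sigma_i\}$ and apply Lemma~\ref{lem:circuits} to $p-x^*$. This gives a circuit $z^i$ with $z^i_i>0$ which is nonnegative outside $T$ and supported in $\{j:\sigma_j\le\sigma_i\}$. Scale it so that $\|z^i\|_\infty=\alpha$; then $z^i_i\ge\alpha/\chi$. Put
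\[
y:=x^*+\frac1d\sum_{i\notin T}e^{-\eta\sigma_i}z^i,
\]
so that $Ay=b$. If $j\in T$, the sum has at most $d-1$ terms, and $\alpha/d\le y_j\le2\beta$. If $j\notin T$, all contributions to $y_j$ are nonnegative, and only indices with $\sigma_i\ge\sigma_j$ contribute. Hence $y_j\le\alpha e^{-\eta\sigma_j}$, while the term $i=j$ gives the lower bound in~\eqref{eq:witness}. Finally, \eqref{eq:spectral} follows from $g(\eta)=\sigma^\top x^\eta$.
\end{proof}

The factor $e^{\pm K}$ in~\eqref{eq:spectral} can be large, and Section~\ref{sec:lower} shows that this is unavoidable in a formula that uses only $\sigma$. The one-dimensional programs also record how the entropy changes in each direction. This is enough to make the loss polynomial.

\begin{theorem}[Rate on every instance]\label{thm:main}
For all $\eta>0$,
\[
\frac{\Gamma(\eta)}{37\kappa^3K}\le g(\eta)\le(d-m)\,\Gamma(\eta).
\]
\end{theorem}

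Thus accuracy $\ep$ is guaranteed when $\Gamma(\eta)\le\ep/(d-m)$, and is impossible when $\Gamma(\eta)>37\kappa^3K\ep$.

Conformal decompositions are a classical tool for bounding objective decrease and distances in separable convex minimization~\cite{Wei74,HS90}. The difficulty here is that $g$ is only the linear part of the objective, and it weights the coordinates by reduced costs of very different sizes. We deal with the small reduced costs by rounding them to zero, and with the large ones by Theorem~\ref{thm:coord}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Upper bound.} Write $x^\eta-\bar x$ as a sum of at most $d-m$ conforming circuits, and let $z$ be one of them. Each coordinate of $\bar x+z$ lies between those of $\bar x$ and $x^\eta$, and is positive on $\supp z$. By monotonicity of the logarithm and~\eqref{eq:kkt},
\[
\sum_{i\in\supp z}z_i\big(\log(\bar x_i+z_i)+1+\eta c_i\big)\le z^\top(\log x^\eta+\bone+\eta c)=0.
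\]
So the root of~\eqref{eq:line} satisfies $t\ge1$. If $c^\top z>0$, it follows that $c^\top z\le t\,c^\top z\le\Gamma(\eta)-\gap(\bar x)$. The bound $c^\top z\le\Gamma(\eta)-\gap(\bar x)$ also holds if $c^\top z\le0$, because $x^{[0]}=\bar x$. Summing over the circuits,
\[
g(\eta)\le\gap(\bar x)+(d-m)\big(\Gamma(\eta)-\gap(\bar x)\big)\le(d-m)\Gamma(\eta).
\]

\emph{Lower bound, step 1: rounding the cost.} Let $\tau:=1/(\kappa\eta)$, let $N$ be the complement of $S$, and obtain $\sigma'$ from $\sigma$ by setting the entries in $S$ to zero. Let $x'$ solve~\eqref{eq:pen} with cost $\sigma'$. For this cost, $\sigma'$ is a spectrum and $x^*$ is optimal, so Theorem~\ref{thm:coord} applies with the same $K$.

Lemma~\ref{lem:stable} with $x=x^\eta$, $y=x'$ and $\xi=\log x'-\eta(\sigma-\sigma')$ gives $\|\log x^\eta-\log x'\|_\infty\le\kappa\eta\tau=1$. With $G:=\sigma^\top x'$ and $M:=\sum_{i\in N}x'_i$, we obtain
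\begin{equation}\label{eq:GM}
\tau M\le G\le e\,g(\eta).
\end{equation}

\emph{Step 2: the base point.} No circuit $z$ conforming to $x'-\bar x$ is supported in $S$. Indeed, for such a circuit $\sigma'^\top z=0$, and the optimality of $x'$ and $\bar x$ would give $\sum_{i\in\supp z}z_i\log(x'_i/\bar x_i)=0$, although every term is positive. Each circuit in a conformal decomposition of $x'-\bar x$ therefore has $\|z\|_1\le\kappa\|z_N\|_1$. Summing gives
\begin{equation}\label{eq:prox}
\|x'-\bar x\|_1\le\kappa M,\qquad\text{and hence}\qquad\sigma^\top\bar x\le G+\tau\kappa M\le(1+\kappa)G.
\end{equation}
The first inequality holds equally for the solution with the fixed cost $\sigma'$ and any other penalization parameter. As that parameter tends to infinity, Theorem~\ref{thm:coord} shows that the mass on $N$ vanishes, so these solutions converge to $\bar x$. The same theorem bounds their entries, and thus
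\begin{equation}\label{eq:barx}
\|\bar x\|_\infty\le e^{K-1}.
\end{equation}

\emph{Step 3: the length of a one-dimensional move.} Fix $z$, let $y:=x^{[z]}$, and let $y'$ be the minimizer on the same line for the cost $\sigma'$. We claim that
\begin{equation}\label{eq:yy}
y\le e\,y'.
\end{equation}
This is clear if the line meets $\cP$ in one point. Otherwise, subtracting the two stationarity conditions gives
\[
\sum_{i\in\supp z}z_i\log(y_i/y_i')=-\eta(\sigma-\sigma')^\top z.
\]
The terms on the left have a common sign, because $y-y'$ is a multiple of $z$. Hence $|z_i|\,|\log(y_i/y'_i)|\le\eta\tau\|z\|_1\le|z_i|$ on $\supp z$, which proves~\eqref{eq:yy}.

Let $h:=y'-\bar x$, and suppose for now that $h\ne0$, so that $h$ is a circuit. Both $x'$ and $y'$ are stationary in direction $h$ for the cost $\sigma'$, so $\sum_{i\in\supp h}h_i\log(x_i'/y_i')=0$. Some $i\in\supp h$ therefore has $h_i(x'_i-y'_i)\ge0$. For this index $|h_i|\le|x_i'-\bar x_i|\le\kappa M$, and Lemma~\ref{lem:circuits} yields
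\begin{equation}\label{eq:h}
\|h\|_1\le\kappa^2M.
\end{equation}
In particular $M>0$.

\emph{Step 4: the cost of the move.} For $i\in N$, Theorem~\ref{thm:coord} gives $\log(1/M)\le\log(1/x'_i)\le\eta\sigma_i+K+1$. Averaging with weights $x_i'/M$, we find
\[
\log(d/M)\le Q+1,\qquad\text{where }Q:=\eta G/M+K+\log d.
\]
Stationarity of $y'$ reads $\eta\,\sigma'^\top h=\sum_{i\in\supp h}-h_i(\log y_i'+1)$. If $h_i<0$, then $y_i'\le\bar x_i$, and by~\eqref{eq:barx} the $i$th term is at most $|h_i|K\le|h_i|Q$. If $h_i>0$, then $y_i'\ge h_i$, and the $i$th term is at most
\[
h_i\Big(\log\frac dM-1\Big)+h_i\log\frac{M}{dh_i}\le h_iQ+\frac Md.
\]
Thus $\eta\,\sigma'^\top h\le\kappa^2MQ+M$. Since $M/\eta\le\kappa G$ by~\eqref{eq:GM},
\[
\sigma'^\top h\le\big(\kappa+\kappa^2+\kappa^3(K+\log d)\big)G.
\]
Also $(\sigma-\sigma')^\top h\le\tau\|h\|_1\le\kappa^2G$ by~\eqref{eq:h}. These two bounds are trivially true when $h=0$. Adding them to~\eqref{eq:prox},
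\[
\sigma^\top y'\le\big(1+2\kappa+2\kappa^2+\kappa^3(K+\log d)\big)G\le\kappa^3\Big(\frac{13}8+K+\log d\Big)G\le5\kappa^3KG,
\]
where we used $\kappa\ge2$ and $2K\ge\log(2d)\ge\log4$. By~\eqref{eq:yy} and~\eqref{eq:GM}, $\gap(y)\le5e^2\kappa^3K\,g(\eta)$, and $5e^2<37$.
\end{proof}

Once $\eta$ is large enough to separate the distinct entries of $\sigma$, Theorem~\ref{thm:coord} improves to a relative error tending to zero. This makes the coordinatewise asymptotics of~\cite{CSM94} explicit. Suppose that $\sigma\neq0$, list the elements of $\{0,\sigma_1,\dots,\sigma_d\}$ as $0=t_0<\dots<t_r$, and put
\[
\gamma:=\min_k(t_k-t_{k-1}),\qquad J_k:=\{i:\sigma_i=t_k\},\qquad E_k:=\operatorname{span}\{A_j:\sigma_j<t_k\}.
\]

\begin{corollary}\label{cor:amp}
There is a unique strictly positive vector $w$ such that
\begin{equation}\label{eq:w}
\log w+\bone\in\cR,\qquad A_{J_0}w_{J_0}=b,\qquad A_{J_k}w_{J_k}\in E_k\quad(1\le k\le r).
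\end{equation}
If $\eta\gamma\ge2K+\log(2d\chi)$, then
\[
\|\log x^\eta-\log w+\eta\sigma\|_\infty\le2d\chi^2e^{2K-\eta\gamma}.
\]
\end{corollary}
\begin{proof}
By Theorem~\ref{thm:coord}, the vectors $(x_i^\eta e^{\eta\sigma_i})_i$ have a limit point $w\in[e^{-K-1},e^{K-1}]^d$ as $\eta\to\infty$. The first two conditions in~\eqref{eq:w} follow from~\eqref{eq:kkt} and $Ax^\eta=b$. For the third, reduce $Ax^\eta=b$ modulo $E_k$, which contains $b$, multiply by $e^{\eta t_k}$, and pass to the limit.

Extend a basis of $E_k$ chosen among its defining columns to a column basis of $A$. Expanding in this basis gives $h^k$, supported in $\{j:\sigma_j<t_k\}$, with $Ah^k=A_{J_k}w_{J_k}$ and $\|h^k\|_1\le\chi\|w_{J_k}\|_1$. Define $y_i:=w_ie^{-\eta\sigma_i}-\sum_{k\ge1}e^{-\eta t_k}h^k_i$. Then $Ay=b$ and
\[
\Big|\frac{y_i}{w_ie^{-\eta\sigma_i}}-1\Big|\le\frac{\chi\|w\|_1}{w_i}e^{-\eta\gamma}\le d\chi e^{2K-\eta\gamma}\le\frac12.
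\]
Now apply Lemma~\ref{lem:stable} with $\xi=\log w-\eta\sigma$, using $|\log(1+u)|\le2|u|$ for $|u|\le1/2$. The argument applies to any positive solution of~\eqref{eq:w}, with $\max_iw_i/\min_iw_i$ in place of $e^{2K}$. Every solution is therefore the limit of $(x_i^\eta e^{\eta\sigma_i})_i$, which proves uniqueness.
\end{proof}

For a general matrix, $\chi$ may be very large. We therefore record a bound that does not involve it. We use Weed's device of writing $x^\eta$ as a mixture, but apply the stationarity condition where he compares objective values. Stationarity is used in a related way to prove large deviation bounds in~\cite{BGN22}.

\begin{proposition}\label{prop:tail}
Let $\cP$ be bounded, and let $V$ be any random point of $\cP$ with mean $x^\eta$. If $\eta t>R_1+R_H$, then
\[
\Pr[\gap(V)\ge t]\le\exp\Big(-\frac{\eta t-R_H}{R_1}\Big).
\]
If $\gap$ is not identically zero and $\eta\Delta>R_1+R_H$, then $g(\eta)\le\Delta\exp(-(\eta\Delta-R_H)/R_1)$.
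\end{proposition}
\begin{proof}
Let $p$ be the probability in question, which we may assume positive. Let $y$ be the conditional mean of $V$ on this event, and $\theta:=\gap(y)\ge t$. From $x^\eta\ge py$ and from $\log u\le u-1$, respectively,
\[
y^\top(\log x^\eta+\bone)\ge\|y\|_1(1+\log p)-H(y),\qquad x^{*\top}(\log x^\eta+\bone)\le\|x^\eta\|_1-H(x^*).
\]
By~\eqref{eq:kkt},
\[
\eta\theta=(x^*-y)^\top(\log x^\eta+\bone)\le R_H+R_1+\|y\|_1\Big(\log\frac1p-1\Big)\le R_H+R_1\max\Big\{1,\log\frac1p\Big\}.
\]
As $\eta\theta>R_1+R_H$, we get $p\le\exp(-(\eta\theta-R_H)/R_1)$, which implies the first claim. For the second, take $V$ supported on vertices and $t=\Delta$. Then $g(\eta)=p\theta$, and $\theta e^{-\eta\theta/R_1}$ is decreasing for $\theta\ge\Delta>R_1/\eta$.
\end{proof}

The second claim is~\eqref{eq:weed} improved by a factor $e$. Comparing it with the lower bound in~\eqref{eq:spectral} shows that every positive $\sigma_i$ is at least $\Delta/R_1$.

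\section{Lower bounds on the constants}\label{sec:lower}
The coefficient $\chi$ in Theorem~\ref{thm:coord} is optimal for each constraint matrix separately, in both directions, and even for the objective alone.

\begin{proposition}
Let $A$ have no zero column, let $L>0$, and fix a sign $\pm$. There are $b$, $c$ and $j$ for which one may take $K=\chi(L+\log(d\chi))$, and for which, as $\eta\to\infty$,
\[
\log x_j^\eta+1+\eta\sigma_j\to\pm\chi L,\qquad\frac{g(\eta)}{\sum_i\sigma_ie^{-\eta\sigma_i}}\to e^{\pm\chi L-1}.
\]
\end{proposition}
\begin{proof}
Choose a basis $B$ and $j\notin B$ such that $a:=A_B^{-1}A_j$ has $\|a\|_1=\chi$. (If $\chi=1$, let $j$ index a nonzero entry of least modulus in a circuit, and extend the rest of its support to $B$.) Define $x^*$ by $\log x^*_k+1=\pm L\operatorname{sign}(a_k)$ for $k\in B$ and $x_k^*=0$ otherwise, and set $b:=Ax^*$. Let $c$ be $0$ on $B$, $1$ at $j$, and $2$ elsewhere.

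Every superset of $B$ is the support of a feasible point, so $\sigma=c$. The choice $\alpha=e^{-L-1}$, $\beta=e^{L-1}$ gives the stated $K$. In Corollary~\ref{cor:amp} we have $w_B=x_B^*$, and $\log w+\bone\in\cR$ forces $\log w_j+1=a^\top(\log w_B+\bone)=\pm\chi L$. Both limits follow.
\end{proof}

The factor $d-m$ in Theorem~\ref{thm:main} cannot be reduced either. On the probability simplex with $c=(0,1,\dots,1)$, we have $\chi=1$ and, for $\eta>1/2$,
\[
g(\eta)=\frac{d-1}{e^\eta+d-1},\qquad\Gamma(\eta)=\frac1{e^\eta+1}.
\]
Their ratio tends to $d-1=d-m$.

\section{Entropic penalization for the assignment problem}\label{sec:assignment}
Now let $\cP$ be the set of $n\times n$ doubly stochastic matrices, $n\ge2$, with cost matrix $C$. Here $\kappa=2n$, and $\alpha=\beta=1$ gives $K=O(n\log n)$. Theorem~\ref{thm:main} thus determines the error within a factor polynomial in $n$, for all $C$ and all $\eta$.

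The worst case can be found much more precisely. Weed~\cite[Theorem 2]{Wee18} constructed $C\in\{0,1\}^{n\times n}$ with $g(\eta)\ge\ep$ whenever $\eta\le n\log\frac{1-\ep}\ep$. His upper bound requires $\eta\ge n\log(1/\ep)+n\log n+n$. We show that the lower bound is the correct one.

\begin{theorem}\label{thm:assign}
Let $C\in\ZZ^{n\times n}$ and $0<\ep\le1/e$. If
\[
\eta\ge n\log\frac1\ep+2n\sqrt\ep+2\log n,
\]
then $g(\eta)<\ep$. Consequently, as $n\to\infty$ and $\eta/n\to\infty$,
\[
\sup_{C\in\ZZ^{n\times n}}g(\eta)=(1+o(1))\,e^{-\eta/n}.
\]
\end{theorem}

The proof places the dual potentials on the real line and estimates the mass that crosses each point. The next lemma bounds the length of the set on which this mass can be large.

\begin{lemma}\label{lem:weak}
For $u,v\in\RR^q$, let $\Phi(t):=\sum_{i,j:\,u_i\le t<v_j}e^{u_i-v_j}$. For every $f>0$, the set $\{t:\Phi(t)\ge f\}$ has Lebesgue measure at most $2q\log(1+f^{-1/2})$.
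\end{lemma}

Below, $X:=X^\eta$, and $X(E)$ is the sum of the entries of $X$ indexed by $E$. We permute the columns so that the identity is an optimal assignment.

\begin{proof}[Proof of Theorem~\ref{thm:assign}]
By total unimodularity there is an integral dual optimum. Its reduced cost matrix $Z$ has nonnegative integer entries and zero diagonal, and $g:=g(\eta)=\langle Z,X\rangle$. By~\eqref{eq:kkt}, $X_{ij}=e^{u_i-v_j-\eta Z_{ij}}$ for some $u,v\in\RR^n$. Since $X_{ii}\le1$, we have $u_i\le v_i$, and so
\begin{equation}\label{eq:potential}
X_{ij}\le e^{v_i-v_j-\eta Z_{ij}}.
\end{equation}
Relabel rows and columns simultaneously so that $v_1\le\dots\le v_n$. For $1\le k<n$, put $\delta_k:=v_{k+1}-v_k$ and $\Phi_k:=\sum_{i\le k<j}e^{v_i-v_j}$. Double stochasticity and~\eqref{eq:potential} give
\[
\sum_{j\le k<i}X_{ij}=\sum_{i\le k<j}X_{ij}\le\Phi_k.
\]

Suppose that $g\ge\ep$. Let $E:=\{(i,j):Z_{ij}\ge1\}$ and $\mu:=X(E)\le g$. By~\eqref{eq:potential} and Jensen's inequality,
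\[
\eta g\le\sum_{E}X_{ij}(v_i-v_j)_++\sum_EX_{ij}\log\frac1{X_{ij}}\le\sum_k\delta_k\min\{g,\Phi_k\}+\mu\log\frac{n^2}\mu.
\]
The last term is at most $g\log(n^2/\ep)$. This is immediate if $\mu\ge\ep$, and otherwise holds because $s\log(n^2/s)$ increases on $(0,\ep]$. Since $\min\{g,\Phi_k\}\le(g/\ep)\min\{\ep,\Phi_k\}$, we obtain
\begin{equation}\label{eq:eta}
\eta\le\frac1\ep\sum_k\delta_k\min\{\ep,\Phi_k\}+\log\frac{n^2}\ep.
\end{equation}

We now shorten the spacings across which little mass can pass. Write $\Phi_k=Q_ke^{-\delta_k}$, where $Q_k\ge1$ is a nonincreasing function of the other spacings, and set $\delta_k':=\min\{\delta_k,\log(Q_k/\ep)\}$. Then
\[
\delta_k\min\{\ep,\Phi_k\}\le\ep\,\delta_k'.
\]
Indeed, if $\delta_k>\delta_k'$, then $\delta'_k\ge1$, and $\delta_kQ_ke^{-\delta_k}\le\delta_k'Q_ke^{-\delta_k'}=\ep\delta_k'$.

Let $v_1'\le\dots\le v_n'$ have spacings $\delta'_k$. The corresponding sums satisfy $\Phi_k'\ge Q_ke^{-\delta_k'}\ge\ep$. Apply Lemma~\ref{lem:weak} to $(v'_1,\dots,v'_{n-1})$ and $(v_2',\dots,v_n')$, for which $\Phi=\Phi'_k$ on $[v_k',v_{k+1}')$. It gives $\sum_k\delta_k'\le2(n-1)\log(1+\ep^{-1/2})$. By~\eqref{eq:eta},
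\[
\eta\le2(n-1)\log(1+\ep^{-1/2})+\log\frac{n^2}\ep<n\log\frac1\ep+2n\sqrt\ep+2\log n.
\]
This proves the first claim.

It follows that $g\to0$ uniformly in $C$ as $\eta/n\to\infty$. When $0<g\le1/e$, the last display with $\ep=g$ reads $g<n^{2/n}e^{2\sqrt g}e^{-\eta/n}$. Weed's example gives $g\ge1/(1+e^{\eta/n})$, and the second claim follows.
\end{proof}

The same lemma removes the logarithm from $K$. In this setting $e^{-\sigma}$ is the max-balanced Hungarian scaling of $e^{-C}$ studied in~\cite{HPTH19}, so the next result compares that scaling with the doubly stochastic one.

\begin{theorem}
For every $C\in\RR^{n\times n}$, every $\eta>0$ and all $i,j$,
\[
4^{-n}\le X^\eta_{ij}\,e^{\eta\sigma_{ij}}\le4^n.
\]
For $n\ge3$, there is $C\in\{0,1\}^{n\times n}$ for which this quantity tends to $2^{1-n}$ at one entry and to $2^{n-3}$ at another as $\eta\to\infty$.
\end{theorem}
\begin{proof}
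Write $X_{ij}=e^{u_i-v_j-\eta\sigma_{ij}}$. As $\sigma_{ii}=0$, we again have $u_i\le v_i$, so all the potentials lie in $[\min u,\max v]$. By Lemma~\ref{lem:weak} with $f=1$, it suffices to show that $\Phi(t)\ge1$ for $\min u\le t<\max v$.

Let $I:=\{i:u_i>t\}$ and $J:=\{j:v_j>t\}$. Then $I\subseteq J$, and $I^c$ and $J$ are nonempty. Every doubly stochastic $Y$ satisfies
\begin{equation}\label{eq:cut}
Y(I^c\times J)-Y(I\times J^c)=|J|-|I|.
\end{equation}
If $I\ne J$, then $\Phi(t)\ge X(I^c\times J)\ge1$. If $I=J$, let $s$ be the minimum of $\sigma$ on $I^c\times J$. Applying~\eqref{eq:cut} to a matrix with support $\{\sigma\le s\}$, we find $(i,j)\in I\times J^c$ with $\sigma_{ij}\le s$. Since $u_i>t\ge v_j$,
\[
e^{-\eta s}\le X_{ij}\le X(I\times J^c)=X(I^c\times J)\le e^{-\eta s}\Phi(t),
\]
as required.

For the example, let $C_{ij}=0$ if $j\ge i-1$ and $C_{ij}=1$ otherwise. Let $W_{ij}:=2^{i-j-2+[i=1]+[j=n]}$, where brackets denote indicators. Summing geometric series shows that the restriction of $W$ to $\{j\ge i-1\}$ is doubly stochastic. In particular $\sigma=C$. This set of entries forms a connected spanning bipartite graph, so the corresponding columns span the range of the constraint matrix. Hence $W$ satisfies~\eqref{eq:w}, and $X_{ij}^\eta e^{\eta\sigma_{ij}}\to W_{ij}$ by Corollary~\ref{cor:amp}. Finally, $W_{1n}=2^{1-n}$ and $W_{n1}=2^{n-3}$.
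\end{proof}

\section{Conclusions}
The reduced costs at the centroid play the role of the energy spectrum suggested in~\cite{Wee18}. They describe every coordinate of the entropic path up to a factor independent of $\eta$, and they select the face from which one-dimensional programs predict the error up to a polynomial factor.

We do not know the optimal dependence on $\kappa$ and $K$ in the lower bound of Theorem~\ref{thm:main}. It also remains open which base between $2$ and $4$ is correct in the entrywise bound for the assignment problem.

\section{Proofs of Lemmas}\label{sec:lemmas}
\begin{proof}[Proof of Lemma~\ref{lem:circuits}]
The columns indexed by $\supp z\setminus\{i\}$ are independent, so they extend to a basis $B$, which cannot contain $i$. Then $z_B=-z_iA_B^{-1}A_i$, and $\sum_{j\ne i}|z_j|\le\chi|z_i|$. Both inequalities follow.

The vectors of $\ker A$ conforming to $h$ form a pointed polyhedral cone of dimension at most $d-m$. If a nonzero member is not a circuit, a small multiple of a nonzero kernel vector with smaller support can be both added to and subtracted from it within the cone. So the extreme rays are spanned by circuits, and Carath\'eodory's theorem gives the decomposition.
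\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:spectrum}]
Let $y^0$ be optimal for~\eqref{eq:lp}, $S_0:=\supp y^0$ and $t_0:=0$. By duality there is a nonnegative $s^0\in c+\cR$ vanishing on $S_0$. Suppose that $y^k\in\cP$ has support $S_k\ne\{1,\dots,d\}$, and that $s^k\in c+\cR$ is at least $t_k$ outside $S_k$. Consider
\[
\max\ t\quad\text{subject to}\quad s\in c+\cR,\quad s_i=s_i^k\ \ (i\in S_k),\quad s_i\ge t\ \ (i\notin S_k).
\]
The pair $(s^k,t_k)$ is feasible. The program is bounded because, for a strictly positive $p\in\cP$, the value $s^\top(p-y^k)$ does not depend on $s$, and $p-y^k$ is positive outside $S_k$. Let $(s^{k+1},t_{k+1})$ be optimal, so that $t_{k+1}\ge t_k$.

The optimal multipliers form a vector $z\in\ker A$ whose entries outside $S_k$ are nonnegative, sum to one, and are positive only where $s^{k+1}_i=t_{k+1}$. For small $\delta>0$, the point $y^{k+1}:=y^k+\delta z$ lies in $\cP$, and its support $S_{k+1}$ strictly contains $S_k$. After at most $d$ steps the support is full. The final vector $s$ vanishes on $S_0$ and equals $t_k$ on $S_k\setminus S_{k-1}$. Each of its sublevel sets at a level $t\ge0$ is therefore one of the $S_k$.
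\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:stable}]
There is a positive diagonal matrix $D$ with $y-x=D(\log y-\log x)$. Write $h:=\log y-\xi$ and $\log x-\xi=A^\top\lambda$. Then $AD(h-A^\top\lambda)=A(y-x)=0$, so $\lambda=(ADA^\top)^{-1}ADh$. Apply Cramer's rule, and expand the numerator and denominator by the Cauchy--Binet formula. This gives the classical identity~\cite{BT90}
\[
\lambda=\sum_Bp_B\,(A_B^\top)^{-1}h_B,\qquad p_B:=\frac{\det(A_B)^2\prod_{j\in B}D_{jj}}{\det(ADA^\top)},\qquad\sum_Bp_B=1,
\]
where $B$ ranges over the column bases. Hence $|A_j^\top\lambda|\le\sum_Bp_B\|A_B^{-1}A_j\|_1\|h\|_\infty\le\chi\|h\|_\infty$ for every $j$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:weak}]
We have $\Phi=\ell r$, where $\ell(t):=\sum_{u_i\le t}e^{u_i-t}$ and $r(t):=\sum_{v_j>t}e^{t-v_j}$. Let $a:=\sqrt f$. If $\Phi(t)\ge f$, then $\ell(t)\ge a$ or $r(t)\ge a$.

The function $\log\max\{\ell/a,1\}$ vanishes for large $|t|$. Apart from finitely many points, its derivative is $-1$ on $\{\ell\ge a\}$ and $0$ elsewhere. Each $u_i$, counted with multiplicity, contributes an upward jump of at most $\log(1+1/a)$. The total decrease equals the total increase, so $\{\ell\ge a\}$ has measure at most $q\log(1+1/a)$. By reflection, the same holds for $\{r\ge a\}$.
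\end{proof}

\end{document}
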